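# Protection Budgets over a Whole Horizon for Robust Continuous-Time Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The budgeted robust counterpart of a continuous-time linear programming problem protects a constraint against $\gamma$ of its $m$ uncertain coefficients. We ask how large $\gamma$ must be for the constraint to hold throughout the horizon, up to a tolerance $\delta$, with probability $1-\epsilon\ge 3/4$. The constraint data are nonnegative, the deviation kernels satisfy a monotonicity condition in time, and the relative errors are bounded, independent and symmetric. Let $Q(\epsilon)$ be the upper $\epsilon$-quantile of a sum of $m$ random signs. Let $N$ be the logarithmic range of the integral term above $\delta$, which grows linearly with the horizon. For kernel errors that are constant in time, the budget $\frac12[Q(\epsilon)+Q(\epsilon/N)]$ is sufficient up to an additive term of order at most $\sqrt m$. When $N\ge2\log m$, it is also necessary in the worst case, to the same accuracy, even for optimal solutions of problems with constant data. We obtain corresponding results for kernel errors that vary with the production date and for errors in the instantaneous matrix.

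**Keywords:** budgeted uncertainty; continuous-time linear programming problems; covering codes; probabilistic guarantees; robust optimization

**MSC:** 90C17; 90C48; 60E15

## 1. Introduction

Continuous-time linear programming goes back to the bottleneck processes of Bellman [1]. Tyndall [2] treated constant matrices, and Levinson [3] treated the time-dependent problem

$$
\begin{aligned}
\text{(CLP)}\quad \max\quad &\sum_{j=1}^q\int_0^T a_j(t)z_j(t)\,dt\\
\text{subject to}\quad&\sum_{j=1}^qB_{ij}(t)z_j(t)\le c_i(t)+\sum_{j=1}^q\int_0^tK_{ij}(t,s)z_j(s)\,ds\\
&\text{for } t\in[0,T]\text{ and } i=1,\dots,p,\qquad z_j\in L^2_+[0,T].
\end{aligned}
$$

Wu [4] allowed the data to range over intervals. In [5], he introduced integer budgets in the manner of Bertsimas and Sim [6], so that a row is protected against only $\gamma$ of its $m$ uncertain coefficients, and he studied duality and discretization. The budgets there are inputs to the model.

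For a single linear constraint, the choice of $\gamma$ has a probabilistic justification. Let $S$ be a sum of $m$ independent uniform signs, and define

$$Q(\epsilon)=\min\{k\in\mathbb Z:\ \mathbb P(S>k)\le\epsilon\}\le\sqrt{2m\log(1/\epsilon)}.$$

By [6], a budget of $Q(\epsilon)+O(1)$ keeps the violation probability at most $\epsilon$ under independent symmetric errors. A row of (CLP), however, is a continuum of constraints. This leads to our question: **which budget protects a row at all times simultaneously?**

Under the assumptions (A1)–(A3) of Section 2, the answer depends on the horizon through one number $N$. For normalized data and a small tolerance $\delta$, it is $N=\log((e^T-1)/\delta)$. For $m\ge3$ and $\epsilon\le1/4$, the least budget that works for all normalized problems is as follows.

| Location of the errors | Least budget | Range of the lower bound |
|---|---|---|
| In $K$, constant in time | $\frac12[Q(\epsilon)+Q(\epsilon/N)]+O(\Delta)$ | $N\ge2\log m$ |
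| In $K$, varying with the date $s$ | $Q(\epsilon/N)+O(\Delta)$ | $N\ge2\log m$ |
| In $B$, constant in time | $\frac12[Q(\epsilon)+m]$ | $\delta<1/(2m)$ |

Here $\Delta=\sqrt{m/\ell}\,\log(2\ell)$ with $\ell=\min\{m,\log(N/\epsilon)\}$. Thus $\Delta=O(\sqrt m)$ always, and $\Delta=o(\sqrt m)$ as $\ell\to\infty$.

The first budget is the average of the single-constraint budget and the Bonferroni budget for $N$ constraints. For fixed $\epsilon$ and $1\ll\log N\ll m$, it is asymptotic to $\sqrt{(m/2)\log N}$, which is half the Bonferroni value. The third line shows that the square-root rule fails for errors in $B$ on every horizon. All three lower bounds hold for every optimal solution of a problem with constant data, whose size depends on the parameters.

Budgeted continuous-time models also appear in Bertsimas, Nasrabadi and Paschalidis [7], Ghate [8], and Ben-Gigi, Shindin and Shtern [9], where the emphasis is on reformulations and algorithms. Bertsimas, den Hertog and Pauphilet [10] extend the guarantee of [6] to general uncertainty sets. Applied directly to (CLP), such guarantees control a fixed time, or finitely many times by a union bound. To our knowledge, the budget required for a whole horizon has not been determined before.

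We use several existing ideas. Truncation at the $\gamma$-th largest coordinate comes from [6]. Bednorz and Martynek [11] bound random sign sums along monotone curves, and theirs is the closest predecessor of Lemma 4. Division into geometric scales is standard for time-uniform bounds [12]. The extremal law in Lemma 4 is that of Pitman's transform of a random walk [13]. The random sets in Lemma 5 come from the binary test channel of rate-distortion theory [14, Chapter 10].

Section 2 formulates the model, and Section 3 collects estimates for $Q$. Section 4 derives the sufficient budgets. Section 5 constructs the extremal problems, and Section 6 proves sharpness. Section 7 gives a procedure for choosing a budget.

## 2. Robust Problems with Random Errors

For a nonnegative vector $x$, let $\operatorname{top}_\gamma x$ be the sum of its $\gamma$ largest coordinates. The constraints of the robust counterpart (RCLP2) in [5] can be written as

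$$
\begin{aligned}
&\sum_jB^{(0)}_{ij}(t)z_j(t)+\operatorname{top}_{\gamma_i^{(B)}}\big(\widehat B_{ij}(t)z_j(t)\big)_j+\operatorname{top}_{\gamma_i^{(K)}}\Big(\int_0^t\widehat K_{ij}(t,s)z_j(s)\,ds\Big)_j\\
&\qquad\le c_i(t)+\sum_j\int_0^tK^{(0)}_{ij}(t,s)z_j(s)\,ds.
\end{aligned}\tag{1}
$$

A superscript $(0)$ marks nominal data, a hat marks the largest deviation, and $c_i$ is taken at its lowest value. A *feasible solution* is a deterministic $z\ge0$ in $L^2$ that satisfies (1) for all $i$ and $t$. We use only this formulation from [5], and we make the following assumptions.

**(A1)** The data are bounded and Borel measurable. They satisfy $0\le\widehat B_{ij}\le B^{(0)}_{ij}$, $0\le\widehat K_{ij}\le K^{(0)}_{ij}$, $0\le c_i\le\zeta$ and $\sum_jK^{(0)}_{ij}\le\phi$, where $\zeta,\phi>0$.

**(A2)** There is $\sigma>0$ such that $\max_iB^{(0)}_{ij}(t)\ge\sigma$ for all $j$ and $t$.

**(A3)** There are $\mu\ge0$ and a partition of $[0,T]$ into $r$ intervals such that $e^{\mu t}\widehat K_{ij}(t,s)\le e^{\mu t'}\widehat K_{ij}(t',s)$ whenever $s\le t\le t'$ and $t,t'$ lie in the same interval.

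Assumption (A3) covers constant kernels and exponential depreciation. The numerical example of [5] satisfies it with $\mu=0$ and $r=5$. Given a tolerance $\delta>0$, we put

$$\rho=\frac\phi\sigma,\qquad R=\frac{\zeta e^{\mu T}(e^{\rho T}-1)}{\delta},\qquad N=r\max\{2,\log R\}.$$

A problem is called *normalized* if the assumptions hold with $\zeta=\phi=\sigma=r=1$ and $\mu=0$.

We fix a row $i$, number its uncertain coefficients $1,\dots,m$, and denote its budget by $\gamma\in\{0,\dots,m\}$. Three error models are considered.

- **(P) Persistent errors.** The row of $B$ is certain, and $K_{ij}=K^{(0)}_{ij}-\eta_j\widehat K_{ij}$. The $\eta_j$ are independent symmetric random variables in $[-1,1]$.
- **(V) Varying errors.** The row of $B$ is certain, and $K_{ij}(t,s)=K^{(0)}_{ij}(t,s)-\eta_j(s)\widehat K_{ij}(t,s)$. The $\eta_j(\cdot)$ are independent, jointly measurable processes in $[-1,1]$ with $\mathbb E\eta_j(s)=0$.
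- **(I) Instantaneous errors.** The row of $K$ is certain, and $B_{ij}=B^{(0)}_{ij}+\xi_j\widehat B_{ij}$. The $\xi_j$ are independent symmetric random variables in $[-1,1]$.

Let $D(t)$ be the left side minus the right side of the realized row of (CLP). The *risk* of $z$ is $\mathbb P(\sup_tD(t)>\delta)$. In models (P) and (V), inequality (1) gives

$$D(t)\le\sum_{j=1}^m\int_0^t\eta_j(s)\widehat K_{ij}(t,s)z_j(s)\,ds-\operatorname{top}_\gamma\Big(\int_0^t\widehat K_{ij}(t,s)z_j(s)\,ds\Big)_j.\tag{2}$$

In model (I), it gives

$$D(t)\le\sum_{j=1}^m\xi_j\widehat B_{ij}(t)z_j(t)-\operatorname{top}_\gamma\big(\widehat B_{ij}(t)z_j(t)\big)_j.\tag{3}$$

Both are equalities at times when (1) is tight. They also show that the risk is zero for $\gamma=m$.

Each event $\{D(t)>\delta\}$ is open in the separable space $L^1$ of error paths. The union of these events is therefore a union over countably many times. Hence it is measurable, and it suffices to bound the risk uniformly over finite sets of times.

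**Lemma 1.** *Every feasible solution satisfies*
$$\max_jz_j(t)\le\frac\zeta\sigma e^{\rho t}\quad\text{and}\quad\sum_j\int_0^tK^{(0)}_{ij}(t,s)z_j(s)\,ds\le\zeta(e^{\rho t}-1).$$

**Proof.** Let $\bar z=\max_jz_j$. By (1), (A1) and (A2), we have $\sigma\bar z(t)\le\zeta+\phi\int_0^t\bar z$. Gronwall's inequality bounds the right side by $\zeta e^{\rho t}$, which gives both claims. □

## 3. Estimates of the Binomial Quantiles

From now on, $m\ge3$ and $0<\epsilon\le1/4$. We write

$$L=\log(N/\epsilon),\qquad\ell=\min\{m,L\},\qquad d=\sqrt{m/\ell},\qquad\Delta=d\log(2\ell).$$

Then $\ell>2$ and $1\le d\le\Delta$. All constants, including those in $O(\cdot)$, are absolute. For $0\le x\le m$, define

$$J(x)=\frac{m+x}2\log\Big(1+\frac xm\Big)+\frac{m-x}2\log\Big(1-\frac xm\Big).$$

We have $J'(x)=\operatorname{artanh}(x/m)$, $J''\ge1/m$, $J(x)\ge x^2/(2m)$ and $J(m)=m\log2$. Let $H$ be the inverse of $J$, extended by $H(a)=m$ for $a>m\log 2$. It is concave and nondecreasing.

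For $0<\alpha<1/2$, the number $Q(\alpha)$ is a nonnegative atom of $S$, and $\mathbb P(S\ge Q(\alpha))>\alpha$. The Chernoff bound $\mathbb P(S\ge x)\le e^{-J(x)}$ yields

$$J(Q(\alpha))\le\log(1/\alpha),\qquad Q(\epsilon)\le Q(\epsilon/N)\le H(L)\le\sqrt{2m\ell}.\tag{4}$$

Let $\bar\Phi$ be the standard normal tail function, and define $\tau_\alpha$ by $\bar\Phi(\tau_\alpha)=\alpha$. The usual bounds on the Mills ratio give

$$\tau_\alpha^2/2=\log(1/\alpha)+O\big(\log(2+\log(1/\alpha))\big).\tag{5}$$

The theorem of Zubkov and Serov [15], specialized to the symmetric binomial law, states that every atom $x$ of $S$ with $0\le x\le m-2$ satisfies

$$\mathbb P(S>x)\le\bar\Phi\big(\sqrt{2J(x)}\big)\le\mathbb P(S\ge x).\tag{6}$$

**Lemma 2.** *Let $\alpha,\alpha'\in(0,1/2)$.*

(i) $|Q(\alpha)-H(\tau_\alpha^2/2)|\le2$.

(ii) $|Q(\alpha)-Q(\alpha')|\le4+O(\sqrt m\,|\log(\alpha/\alpha')|)$.

(iii) *If $0\le L'=L+O(\log 2L)$, then $H(L')=H(L)+O(\Delta)$. If $\log(1/\alpha)=L+O(\log2L)$, then $Q(\alpha)=H(L)+O(\Delta)$.*

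(iv) *For $\Lambda\ge0$, the map $x\mapsto H(J(x)+\Lambda)$ is nondecreasing and $1$-Lipschitz on $[0,m]$.*

**Proof.** For part (i), write $Q=Q(\alpha)$. If $Q\le m-4$, then (6) at $Q+2$ gives $\bar\Phi(\sqrt{2J(Q+2)})\le\alpha$, so $H(\tau_\alpha^2/2)\le Q+2$. If $Q\ge2$, then (6) at $Q-2$ gives $\bar\Phi(\sqrt{2J(Q-2)})>\alpha$, so $H(\tau_\alpha^2/2)\ge Q-2$. In the remaining cases these bounds are trivial.

For part (ii), the inequality $J''\ge1/m$ implies $(J')^2\ge2J/m$. Hence $\tau\mapsto H(\tau^2/2)$ is $\sqrt m$-Lipschitz. The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$, so $|\tau_\alpha-\tau_{\alpha'}|=O(|\log(\alpha/\alpha')|)$. Now apply (i).

For part (iii), concavity gives $|H(L')-H(L)|\le|L'-L|\,H(L)/L$. If $L\le m$, then $H(L)/L\le\sqrt2\,d$. If $L>m$, then $H(L)/L\le m/L\le\log(2m)/\log(2L)$. In both cases $H(L)/L\le\sqrt2\,\Delta/\log(2L)$, which proves the first claim. The second follows from (i) and (5).

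For part (iv), monotonicity is clear. Let $x<x'$ and $y=H(J(x)+\Lambda)\ge x$. If $y+x'-x<m$, then convexity gives
$$J(y+x'-x)\ge J(y)+J(x')-J(x)=J(x')+\Lambda.$$
Thus $H(J(x')+\Lambda)\le y+x'-x$. This also holds when $y+x'-x\ge m$. □

## 4. Analytic Formula of the Risk Bound

The first lemma is known; see [6] and, for sharp versions, [17]. We include a short proof.

**Lemma 3.** *In model (P), $\mathbb P(\sum_j\eta_j>k)\le\mathbb P(S\ge k)$ for every integer $k\ge1$.*

**Proof.** We may assume $k<m$. Condition on the numbers $|\eta_j|$. Two sign vectors that both give a sum above $k$ must agree in more than $k$ coordinates. The set of such vectors therefore has Hamming diameter at most $2\nu$, where $\nu=\lfloor(m-k)/2\rfloor$. Kleitman's theorem [16] states that a subset of $\{-1,1\}^m$ with diameter at most $2\nu<m$ has at most $\sum_{h\le\nu}\binom mh$ elements. This number equals $2^m\mathbb P(S\ge k)$. □

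Define $\psi(x)=(2+4x^2/m)e^{-J(x)}$ for $0\le x<m$, and $\psi(m)=0$.

**Lemma 4.** *Let $\omega_1,\dots,\omega_m$ be independent random step functions from $[0,1]$ to $[-1,1]$, with deterministic breakpoints and $\mathbb E\omega_j(v)=0$. Let $\mathcal F\subset[0,1]^m$ be a deterministic finite chain in the coordinatewise order. Put*
$$Z=\max_{f\in\mathcal F}\sum_j\Big(\int_0^{f_j}\omega_j-\int_{f_j}^1\omega_j\Big),\qquad Z'=\max_{f\in\mathcal F}\sum_j\int_0^{f_j}\omega_j.$$
*Then $\mathbb P(Z>x)\le\psi(x)$ and $\mathbb P(Z'>x)\le\psi(x)$ for $0\le x\le m$.*

**Proof.** The case $x=m$ is trivial. For $w\in\mathbb R^m$, define the convex function
$$\Psi(w)=\max_{0\le k\le m}\Big(\sum_{j\le k}w_j-\sum_{j>k}w_j\Big)=2\max_k\sum_{j\le k}w_j-\sum_jw_j\ \ge\ \max_k\sum_{j\le k}w_j.$$
For fixed $v$, the sets $\{j:f_j>v\}$ with $f\in\mathcal F$ are nested. They are therefore initial segments of a deterministic ordering of the indices, which can be chosen piecewise constant in $v$. Let $w(v)$ list the numbers $\omega_j(v)$ in that order. Taking the maximum inside the integral gives
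$$Z,\ Z'\le\int_0^1\Psi(w(v))\,dv.$$

Let $\lambda\ge0$. Replacing a centered variable in $[-1,1]$ by a uniform sign cannot decrease the expectation of a convex function. We apply Jensen's inequality in $v$ and then make this replacement one coordinate at a time. Both $\mathbb Ee^{\lambda Z}$ and $\mathbb Ee^{\lambda Z'}$ are thus at most $\mathbb Ee^{\lambda W}$. Here $W=2S^*-S$, and $S^*$ is the maximum of a simple random walk of length $m$ that ends at $S$.

Write $p(y)=\mathbb P(S=y)$. The reflection principle gives
$$\mathbb P(S^*=k,\ W=y)=p(y)-p(y+2)\qquad(k=0,\dots,y).$$
Consequently, for $y\ge0$,
$$\mathbb P(W=y)=(y+1)\big(p(y)-p(y+2)\big)=\frac{2(y+1)^2}{m+y+2}\,p(y).$$
Choose $\lambda$ with $\tanh\lambda=x/m$. Under the exponential tilt by $\lambda$, the variable $S$ has mean $x$ and variance at most $m$. Therefore
$$\mathbb Ee^{\lambda W}\le\frac2{m+2}\,\mathbb E\big[(S+1)^2e^{\lambda S}\big]\le\frac{2((x+1)^2+m)}{m+2}\cosh^m\lambda\le\Big(2+\frac{4x^2}m\Big)\cosh^m\lambda.$$
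Since $e^{-\lambda x}\cosh^m\lambda=e^{-J(x)}$, Markov's inequality gives the result. □

**Proposition 1.** *Assume (A1)–(A3). Let $\theta>0$, $0\le x\le m$ and $1\le\gamma\le m$, and let $k\ge1$ be an integer. Put*
$$M=r\Big(1+\Big\lceil\frac{\max\{0,\log R\}}{\log(1+\theta)}\Big\rceil\Big).$$
*Every feasible solution satisfies the following bounds.*

(i) *In model (P), if $2\gamma\ge(1+\theta)(k+x)$, then the risk is at most $\mathbb P(S\ge k)+M\psi(x)$.*

(ii) *In model (V), if $\gamma\ge(1+\theta)x$, then the risk is at most $M\psi(x)$.*

**Proof.** Fix a finite set of times, and consider those in one interval of (A3). Define
$$y_j(t)=e^{\mu t}\int_0^t\widehat K_{ij}(t,s)z_j(s)\,ds,\qquad Y_j(t)=e^{\mu t}\int_0^t\eta_j(s)\widehat K_{ij}(t,s)z_j(s)\,ds.$$
We have $|Y_j(t)|\le y_j(t)$. By (A3), we also have $|Y_j(t')-Y_j(t)|\le y_j(t')-y_j(t)$ for $t<t'$. Interpolating $Y_j$ linearly as a function of $y_j$, we obtain
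$$Y_j(t)=\int_0^{y_j(t)}\omega_j(v)\,dv$$
at the chosen times. The slopes $\omega_j$ are independent centered step functions with values in $[-1,1]$ and deterministic breakpoints. In model (V) we extend them by zero to $[0,\infty)$. In model (P) we take $\omega_j\equiv\eta_j$.

Let $u(t)$ be the $\gamma$-th largest coordinate of $y(t)$. Lemma 1 gives $\gamma u(t)\le R\delta$. Consider the levels
$$u_\nu=(1+\theta)^\nu\delta/\gamma\qquad(0\le\nu<M/r),$$
the last of which is at least $u(t)$. Suppose that $D(t)>\delta$, and let $\nu$ be the least index with $u(t)\le u_\nu$. Then
$$\operatorname{top}_\gamma y(t)=\gamma u(t)+\sum_j(y_j(t)-u(t))_+\ge\gamma u(t)+\sum_j(y_j(t)-u_\nu)_+.$$
Since $\omega_j\le1$, inequality (2) implies
$$\sum_j\int_0^{\min\{y_j(t),u_\nu\}}\omega_j>\delta+\gamma u(t)\ge\frac{\gamma u_\nu}{1+\theta}.$$
The last step uses $\delta=\gamma u_0$ when $\nu=0$, and $u(t)>u_{\nu-1}$ otherwise. With $f_j(t)=\min\{y_j(t)/u_\nu,1\}$, this becomes

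$$\sum_j\int_0^{f_j(t)}\omega_j(u_\nu v)\,dv>\frac\gamma{1+\theta}.\tag{7}$$

For each of the $M$ pairs consisting of an interval and a level, the vectors $f(t)$ form a chain. The bound for $Z'$ in Lemma 4 proves part (ii).

In model (P), the left side of (7) equals
$$\frac12\sum_j\eta_j+\frac12\sum_j\eta_j\,(2f_j(t)-1).$$
The first sum is the same for all $M$ pairs. Thus (7) forces either $\sum_j\eta_j>k$, or $Z>x$ for one of the $M$ chains. Lemmas 3 and 4 prove part (i). □

**Theorem 1.** *Assume (A1)–(A3), $m\ge3$, $\delta>0$ and $0<\epsilon\le1/4$. There is an absolute constant $C$ such that every feasible solution has risk at most $\epsilon$ in each of the following cases:*

(i) *model (P) with $\gamma\ge\frac12[Q(\epsilon)+Q(\epsilon/N)]+C\Delta$;*

(ii) *model (V) with $\gamma\ge Q(\epsilon/N)+C\Delta$;*

(iii) *model (I) with $\gamma\ge\frac12[Q(\epsilon)+m]$.*

**Proof.** In Proposition 1, take
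$$\theta=\frac1\ell,\qquad x=H(L+6\log2L),\qquad k=Q\Big(\epsilon-\frac\epsilon{2\ell}\Big)+1.$$
Then $M\le4\ell N$ and $\mathbb P(S\ge k)\le\epsilon-\epsilon/(2\ell)$. If $x<m$, then $x^2/m\le2J(x)$ and $L>2$ give
$$M\psi(x)\le4\ell\epsilon\,\frac{2+8L+48\log2L}{(2L)^6}\le\frac{228\,\ell\epsilon}{64L^5}\le\frac\epsilon{2\ell}.$$
If $x=m$, then $M\psi(x)=0$. Lemma 2 gives $k=Q(\epsilon)+O(d)$ and $x=Q(\epsilon/N)+O(\Delta)$. By (4), we also have $\theta(k+x)=O(\Delta)$. Parts (i) and (ii) follow.

For part (iii), the right side of (3) is nonpositive at all times if at most $\gamma$ of the $\xi_j$ are positive. The number of positive $\xi_j$ is stochastically at most $(m+S)/2$. It therefore exceeds $\gamma$ with probability at most $\mathbb P(S>Q(\epsilon))\le\epsilon$. □

**Remark 1.** If a row is uncertain in both $B$ and $K$, then $D(t)$ is at most the sum of the right sides of (2) and (3). Outside their exceptional events, these are at most $\delta$ and $0$, respectively. The two risk bounds therefore add, as do the bounds for different rows.

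## 5. Construction of the Extremal Problems

We first choose subsets of $\{1,\dots,m\}$ so that the errors have a large sum on at least one of them with probability above $\epsilon$. We then construct a problem whose optimal solutions use these subsets one after another. For $\eta\in\{-1,1\}^m$, we write $\eta(A)=\sum_{j\in A}\eta_j$.

**Lemma 5.** *Let $a$ be an atom of $S$, and let $0\le a<b\le m-1$ with $J(b)\le\ell$. Form $A$ by including each index independently with probability $(1+a/b)/2$. There is an absolute constant $C_0>0$ such that every fixed sign vector with $\sum_j\eta_j\ge a$ satisfies*
$$\mathbb P\Big(\eta(A)\ge\frac{a+b}2-2d\Big)\ge(2\ell)^{-C_0}e^{J(a)-J(b)}.$$

**Proof.** Changing a sign from $1$ to $-1$ cannot increase $\eta(A)$, so we may assume $\sum_j\eta_j=a$. Put $\alpha=a/m$ and $\beta=b/m$. Let $\chi_j=1$ for $j\in A$ and $\chi_j=-1$ otherwise. With $X=\sum_j\eta_j\chi_j$, we have $\eta(A)=(a+X)/2$.

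Since $\mathbb E\chi_j=\alpha/\beta$, the formula
$$\frac{d\widetilde{\mathbb P}}{d\mathbb P}=\prod_j\frac{1+\beta\eta_j\chi_j}{1+\alpha\eta_j}=e^{J(b)-J(a)+\lambda(X-b)},\qquad\lambda=\operatorname{artanh}\beta,\tag{8}$$
defines a product probability measure. Exactly $m(1\pm\alpha)/2$ of the signs $\eta_j$ equal $\pm1$. Hence
$$\widetilde{\mathbb E}X=\sum_j\frac{\beta+\eta_j\alpha/\beta}{1+\alpha\eta_j}=b.$$

Under $\widetilde{\mathbb P}$, the variable $\eta(A)$ is an integer translate of a sum of $m$ independent Bernoulli variables. Such a sum is unimodal, and its modes lie within $1$ of its mean (Darroch [18]). Its variance is at most $m/4$. By Chebyshev's inequality, a set of at most $3\sqrt m$ values has probability at least $3/4$.

The $\lceil d\rceil$ most likely values therefore have total probability at least $d/(4\sqrt m)=1/(4\sqrt\ell)$. By unimodality, they can be chosen consecutive and containing a mode. They then lie within $2d$ of the mean $(a+b)/2$, so $X-b\le4d$ on this event. By (8),
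$$\mathbb P\Big(\eta(A)\ge\frac{a+b}2-2d\Big)\ge\frac{e^{J(a)-J(b)-4\lambda d}}{4\sqrt\ell}.$$

It remains to show that $\lambda d=O(\log2\ell)$. If $b\le m/2$, then $\lambda\le2b/m$ and $b\le\sqrt{2m\ell}$, so $\lambda d\le2\sqrt2$. Otherwise $\ell\ge J(b)>m/8$, so $d\le\sqrt8$ and $\lambda\le\frac12\log(2m)\le\frac12\log(16\ell)$. □

**Proposition 2.** *Suppose that $\ell\ge3$, and let $n=\lceil N/(2\log\ell)\rceil$. There are sets $A_1,\dots,A_n$ and an absolute constant $C_1>0$ such that a uniform sign vector $\eta$ satisfies*
$$\mathbb P\Big(\max_k\eta(A_k)\ge\frac{Q(\epsilon)+Q(\epsilon/N)}2-C_1\Delta\Big)\ge\epsilon\Big(1+\frac1{2\ell}\Big).$$

**Proof.** Note that $n\le N$. Define
$$a=Q\big(\epsilon(1+1/\ell)\big),\qquad\Lambda=\max\{0,\ \log n-(C_0+3)\log2\ell\},$$
$$b=\min\{m-1,\ H(J(a)+\Lambda)\}.$$
Parts (i) and (ii) of Lemma 2 give $a=Q(\epsilon)+O(d)=H(\tau_\epsilon^2/2)+O(d)$. Part (iv) then gives $b=H(\tau_\epsilon^2/2+\Lambda)+O(d)$. By (5), we have $\tau_\epsilon^2/2+\Lambda=L+O(\log2L)$. Part (iii) now yields $b=Q(\epsilon/N)+O(\Delta)$. It is thus enough to reach the level $(a+b)/2-2d$.

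If $b\le a$, take every $A_k$ to be the whole index set. The level is then reached with probability at least $\mathbb P(S\ge a)>\epsilon(1+1/\ell)$.

If $b>a$, then $\Lambda>0$. By (4), we have $J(b)\le J(a)+\Lambda\le L$. Since also $J(b)\le m\log2$, it follows that $J(b)\le\ell$. Draw $n$ independent sets as in Lemma 5. For a fixed $\eta$ with $\sum_j\eta_j\ge a$, each set reaches the level with probability at least
$$(2\ell)^{-C_0}e^{-\Lambda}=(2\ell)^3/n.$$
All $n$ sets miss it with probability at most $e^{-8\ell^3}\le1/(8\ell)$. Hence some choice of sets succeeds for at least a fraction $1-1/(8\ell)$ of these vectors $\eta$. Finally, $(1+1/\ell)(1-1/(8\ell))\ge1+1/(2\ell)$. □

The uncertain row of our problem will be one of the following:

$$z_0(t)\le\frac1m\sum_{j=1}^m\int_0^t(1-\eta_j(s))z_j(s)\,ds,\tag{9}$$

$$z_0(t)+\frac1{2m}\sum_{j=1}^m(1+\xi_j)z_j(t)\le1+\int_0^tg(s)\,ds.\tag{10}$$

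**Proposition 3.** *Let $0=t_0<\dots<t_n=T$, let $A_1,\dots,A_n\subseteq\{1,\dots,m\}$, and let $\delta'>0$. Put $z_j^*(t)=e^t\mathbf 1\{j\in A_k\}$ on the $k$-th stage $(t_{k-1},t_k]$. For either of the rows (9) and (10), there is a normalized problem with constant nonnegative data that has this row as its only uncertain row. For every budget, its robust counterpart has an optimal solution. Every optimal solution makes the robust form of this row tight almost everywhere and satisfies*
$$\sum_{j=1}^m\|z_j-z_j^*\|_{L^1}<\delta'.$$

**Proof.** Introduce nonnegative variables $g,h,w_1,\dots,w_n$, and add the certain rows
$$g(t)\le1+\int_0^tg,\qquad\sum_kw_k(t)\le1+\int_0^tg,\qquad h(t)\le\sum_k\frac{n-k}{n^2}\int_0^tw_k,$$
$$z_j(t)+\sum_{k:\,j\notin A_k}w_k(t)\le1+\int_0^tg\qquad(j=1,\dots,m).$$
The problem is normalized, so Lemma 1 bounds every variable by $e^t$. Any solution of the certain rows satisfies the robust forms of (9) and (10) with $z_0=0$. Define
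$$\pi_k(t)=nT+1-\sum_{\nu=k}^{n-1}(t-t_\nu),\qquad\pi^*=\max_k\pi_k.$$
These functions are positive. Since $\pi_{k+1}(t)-\pi_k(t)=t-t_k$, the function $\pi_k$ is the unique largest one in the interior of stage $k$. We maximize $F+\kappa\int_0^Tz_0$, where $\kappa>0$ and
$$F=\int_0^T\Big(g+n^2h+\sum_k\big(\pi_k(T)+m-|A_k|\big)w_k+\sum_{j=1}^mz_j\Big)dt.$$

The solutions that are feasible almost everywhere form a nonempty, bounded, closed and convex subset of $L^2$, so the maximum is attained there. Setting all variables to zero on the exceptional null set restores feasibility at every time. An optimal solution makes the uncertain row tight almost everywhere, because otherwise $z_0$ could be increased.

Put $F^*=\int_0^T(m+1+\pi^*(t))e^t\,dt$. We have $\pi_k(t)=\pi_k(T)+(n-k)(T-t)$. By Fubini's theorem, $F^*-F$ is the sum of the integrals of the following nonnegative functions, taken over all $j$ and $k$:
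$$e^t-g,\qquad\sum_\nu(n-\nu)\int_0^tw_\nu-n^2h,\qquad e^t-z_j-\sum_{\nu:\,j\notin A_\nu}w_\nu,$$
$$\pi^*\Big(e^t-\sum_\nu w_\nu\Big),\qquad(\pi^*-\pi_k)w_k.$$
All of them vanish when $g=e^t$, $w_k=e^t\mathbf 1_{(t_{k-1},t_k]}$, $z_j=z_j^*$ and the row of $h$ is tight. Every optimal solution therefore satisfies $F^*-F\le\kappa e^T$.

Take any sequence $\kappa\to0$, with arbitrary budgets and arbitrary optimal solutions. The displayed functions tend to zero in measure. The last two families force $w_k\to e^t\mathbf 1_{(t_{k-1},t_k]}$, and the third then forces $z_j\to z_j^*$. By boundedness, the convergence also holds in $L^1$. Hence every sufficiently small $\kappa$ has the required property. □

## 6. Sharpness of the Budgets

**Theorem 2.** *Let $m\ge3$, $0<\epsilon\le1/4$ and $T,\delta>0$. There is an absolute constant $C$ with the following property. In each case below, there are a normalized problem with constant nonnegative data and an error law of the stated model such that optimal solutions exist and every optimal solution has risk greater than $\epsilon$:*

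(i) *model (P), if $\delta\le(e^T-1)/m^2$ and $\gamma\le\frac12[Q(\epsilon)+Q(\epsilon/N)]-C\Delta$;*

(ii) *model (V), if $\delta\le(e^T-1)/m^2$ and $\gamma\le Q(\epsilon/N)-C\Delta$;*

(iii) *model (I), if $\delta<1/(2m)$ and $\gamma<\frac12[Q(\epsilon)+m]$.*

*The conclusion remains true if a violation is counted only when it occurs on a set of times of positive measure.*

**Proof.** In parts (i) and (ii), we have $R\ge m^2$ and $N=\log R$. If $\ell<3$, then (4) shows that both statements are vacuous for large $C$. Assume that $\ell\ge3$, and put
$$n=\Big\lceil\frac N{2\log\ell}\Big\rceil,\qquad E_0=0,\qquad E_k=(e^T-1)\ell^{k-n}\quad(1\le k\le n),\qquad t_k=\log(1+E_k).$$
Then $E_1\ge\delta\sqrt R\ge m\delta$ and $E_{k-1}/E_k\le1/\ell$. We choose the sets, the errors and a level $G$ as follows.

- For part (i), let $\eta$ be a uniform sign vector. Take the sets $A_k$ from Proposition 2, and let $G=\frac12[Q(\epsilon)+Q(\epsilon/N)]-C_1\Delta$.
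- For part (ii), let every $A_k$ be the whole index set, and draw an independent uniform sign vector on each stage. Let $G=Q(3\epsilon/(2n))$, which equals $Q(\epsilon/N)+O(\Delta)$ by Lemma 2.

Let $U_k$ be the sum over $A_k$ of the errors on stage $k$. In both cases, $G\le\sqrt{2m\ell}$ by (4), and
$$\mathbb P\big(\max_kU_k\ge G\big)\ge\epsilon\Big(1+\frac1{2\ell}\Big).$$
For part (ii), this follows from $1-e^{-3\epsilon/2}\ge\frac{39}{32}\epsilon$.

The event $\min_kU_k<-3\sqrt{m\ell}$ is impossible if $\ell=m$. Otherwise $\ell=L$, and Hoeffding's inequality bounds its probability by $Ne^{-9L/2}\le\epsilon/(8\ell)$. Thus, with probability greater than $\epsilon$, some $U_k$ is at least $G$ and all $U_\nu$ are at least $-3\sqrt{m\ell}$.

Let $D^*$ be the right side of (2) for row (9), evaluated at $z^*$. Every coordinate of $\int_0^{t_k}z^*$ is at most $E_k$. On the event just described,
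$$mD^*(t_k)\ge\sum_{\nu\le k}(E_\nu-E_{\nu-1})U_\nu-\gamma E_k\ge E_k(G-5d-\gamma).$$
Hence $D^*(t_k)\ge2\delta$ whenever $\gamma\le G-5d-2$. The hypothesis on $\gamma$ ensures this when $C$ is large.

Apply Proposition 3 with $\delta'=\delta$. For an optimal solution, $D$ agrees almost everywhere with the right side of (2). That function is continuous and differs from $D^*$ by at most $2\delta/m<\delta$. It therefore exceeds $\delta$ on an interval ending at $t_k$. This proves (i) and (ii).

For part (iii), use row (10) and $n=2^m$ stages of equal length. Let $A_k$ run through all subsets, and let $\xi$ be a uniform sign vector. With probability at least $\mathbb P(S\ge Q(\epsilon))>\epsilon$, the set $\{j:\xi_j=1\}$ has more than $\gamma$ elements. On the stage belonging to this set, the right side of (3) at $z^*$ is at least $1/(2m)$. Apply Proposition 3 with $\delta'$ so small that
$$\frac{\delta'}m<\frac Tn\Big(\frac1{2m}-\delta\Big).$$
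For every optimal solution, the average of $D$ over this stage then exceeds $\delta$. □

For given $m,T,\delta$ and $\epsilon$, let $\gamma^*_{\mathrm P}$ be the least budget for which every feasible solution of every normalized problem has risk at most $\epsilon$ under every error law of model (P). Define $\gamma^*_{\mathrm V}$ and $\gamma^*_{\mathrm I}$ in the same way.

**Theorem 3 (Least Budgets).** *Let $m\ge3$, $0<\epsilon\le1/4$ and $T>0$. If $0<\delta\le(e^T-1)/m^2$ and $N=\log((e^T-1)/\delta)$, then*
$$\gamma^*_{\mathrm P}=\frac{Q(\epsilon)+Q(\epsilon/N)}2+O(\Delta),\qquad\gamma^*_{\mathrm V}=Q(\epsilon/N)+O(\Delta).$$
*If $0<\delta<1/(2m)$, then $\gamma^*_{\mathrm I}=(Q(\epsilon)+m)/2$. The same formulas hold if only optimal solutions of problems with constant data are considered.*

**Proof.** Combine Theorems 1 and 2, using the fact that the budget $m$ has zero risk. The number $(Q(\epsilon)+m)/2$ is an integer because $Q(\epsilon)$ is an atom of $S$. □

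**Remark 2.** Within the range of Theorem 3, fix $\epsilon$ and let $N\to\infty$ with $\log N=o(m)$. Then $H(L)\sim\sqrt{2m\log N}$, so
$$\gamma^*_{\mathrm P}\sim\sqrt{\tfrac m2\log N},\qquad\gamma^*_{\mathrm V}\sim\sqrt{2m\log N}.$$
At the other extreme, $N>\epsilon2^m$ gives $Q(\epsilon/N)=m$. In that case $\gamma^*_{\mathrm P}=(Q(\epsilon)+m)/2+O(\log m)$.

## 7. Computational Procedure and Numerical Example

Proposition 1 contains no unspecified constants. It gives the following procedure for model (P).

- **Step 1.** Determine $\zeta,\phi,\sigma,\mu$ and $r$ from the data. Choose $\delta$ and $\epsilon$, and compute $R$.
- **Step 2.** Choose $\theta>0$ and an integer $k\ge1$ with $\mathbb P(S\ge k)<\epsilon$. Compute $M$.
- **Step 3.** Find $x\in[0,m]$ with $M\psi(x)\le\epsilon-\mathbb P(S\ge k)$.
- **Step 4.** Use the budget $\gamma=\min\{m,\lceil(1+\theta)(k+x)/2\rceil\}$ in (1).

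The guarantee covers every feasible solution, so the robust problem need not be solved to optimality.

For example, take $m=10^4$, $\epsilon=0.01$, $r=1$, $\theta=0.05$ and $k=246$. By (6), we have $\mathbb P(S\ge246)\le\bar\Phi(2.44)<0.0074$. The bound $J(x)\ge x^2/(2m)$ gives the following values.

| $N=\log R$ | $x$ | Bound on $M\psi(x)$ | Sufficient budget |
|---|---|---|---|
| $50$ | 600 | 0.0023 | 445 |
| $10^3$ | 650 | 0.0024 | 471 |
| $10^6$ | 755 | 0.0020 | 526 |

These budgets are not claimed to be minimal. For comparison, (6) gives $232\le Q(0.01)\le234$. If the same errors occur in $B$, the worst case for normalized problems requires a budget of at least $5116$ whenever $\delta<1/(2m)$.

## 8. Conclusions

The integral term of a bottleneck constraint accumulates past production. Under (A3), it can take substantially new directions only by growing, and Lemma 1 limits this growth to about $N$ scales. Persistent errors have a component shared by all scales, so they need only the average of the single-constraint and Bonferroni budgets. Errors that vary with the production date need the full Bonferroni budget. The instantaneous term does not accumulate, and it needs about half of full protection.

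Two questions remain open. The lower bounds for kernel errors assume $R\ge m^2$, so larger tolerances may permit smaller budgets. The extremal problems also use one auxiliary variable for each stage. We have not determined the least budget for constant-data problems whose total size is fixed independently of the horizon.
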